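# NORMALITY OF NONCONVEX PROGRAMMING PROBLEMS WITH CONVEX WEAK CLOSURES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

Throughout this paper $X$ and $Z$ are infinite-dimensional real Banach spaces, with duals $Y$ and $W$. Topological terms refer to the norm unless another topology is named. We are given nonempty sets $C\subset X$ and $D\subset Z$, real functions $f$ on $C$ and $g$ on $D$, and a transformation $A:C\to Z$, which need not be linear. Putting $g=-\infty$ outside $D$, we consider the problems of M. Yamasaki [14]:

(I) Find $M=\inf\{f(x)-g(Ax)\,;\,x\in C\}$,

(II) Find $M^*=\sup\{g^*(w)-f_A^*(w)\,;\,w\in W\}$,

where
$$g^*(w)=\inf_{z\in D}\{w(z)-g(z)\},\qquad f_A^*(w)=\sup_{x\in C}\{w(Ax)-f(x)\}.$$
Set
$$E=\{(Ax-z,\ r+f(x)-g(z))\,;\,x\in C,\ z\in D,\ r\ge0\},\qquad L=\{0\}\times R.$$
We write $\bar E$ for the weak closure of $E$ and $\tilde E$ for its norm closure. The subvalue is $m=\inf\{r\,;\,(0,r)\in\bar E\}$. Problem (I) is normal exactly when $M=m$ ([14], Theorem 10).

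Yamasaki showed that $M^*=m$ as soon as $\bar E$ is convex and $M^*>-\infty$ ([14], Theorem 8). Extending a result of R. Van Slyke and R. Wets [13], he also showed that (I) is normal if $L$ meets the interior of $E$ and $E$ *itself* is convex ([14], Proposition 9). We ask whether convexity of the weak closure suffices for this second result too.

Taken literally, the question has a negative answer for every pair $X,Z$ (see § 5). However, the usual reasons for the convexity of $\bar E$, such as Lyapunov's theorem, are not affected when a linear functional is subtracted from $f$. For $y\in Y$, let $E(y)$, $M(y)$ and $m(y)$ be the objects obtained on replacing $f$ by $f-y$. We shall work with the condition

(H) *$\bar E(y)$ is convex for all $y$ in some open ball $V$ about $0$ in $Y$.*

A problem is called *admissible* if it satisfies the following three conditions:

(A. 1) $C$ is closed and bounded, and $f$ is lower semicontinuous and bounded below;

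(A. 2) $A(C)$ is bounded, and $A$ is continuous from the norm topology to the weak topology;

(A. 3) $D$ is closed and convex, and $g$ is concave and upper semicontinuous.

No convexity is required of $C$, $f$ or $A$. We shall study the pairs $(X,Z)$ having the following properties:

(N. 1) *$\bar E=\tilde E$ for every admissible problem satisfying* (H).

(N. 2) *Every admissible problem satisfying* (H) *for which $L$ meets the interior of $E$ is normal.*

We shall prove that these two properties are equivalent. For $X=\ell_p$ and $Z=\ell_q$ with $1\le p,q<\infty$, **they hold if and only if $p<q$**. If only bounded linear $A$ are allowed, the condition becomes $p\ne q$. When $X$ and $Z$ are any of the spaces $c_0$, $\ell_p$, $L_p(0,1)$ with $1\le p<\infty$, the properties hold if and only if $X$ has the Radon–Nikodým property and every bounded linear operator *from $Z$ into $X$* is compact. For arbitrary pairs we obtain sufficient conditions and necessary conditions, but not a complete description.

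Convexity of a closure has often been used in nonconvex duality. For integral problems with finitely many constraints we refer to J.-P. Aubin and I. Ekeland [1] and to D. Kalogerias and S. Pougkakiotis [8]. There the weak and norm closures coincide trivially. The closest results known to us in infinite dimensions concern vector measures. V. M. Kadets and G. Shekhtman [7] proved that the range of a nonatomic measure with values in $c_0$ or $\ell_q$, $q\neq2$, has convex closure, and V. Mykhaylyuk, M. Popov, B. Randrianantoanina and G. Schechtman [10] proved related theorems on narrow operators. These results rest on the additive structure of a measure space, which is absent here. Our method is suggested by two proofs of Pitt's compactness theorem: that of M. Fabian and V. Zizler [4], which applies Stegall's variational principle to a difference of powers of norms, and the comparison of asymptotic moduli in [6].

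## § 2. Preliminaries

We collect here the tools to be used. The standard facts on Banach spaces may be found in [3].

A slice of a bounded set $K\subset X$ is a nonempty set of the form $\{x\in K\,;\,y(x)>\alpha\}$. The space $X$ has the Radon–Nikodým property (RNP) if every nonempty closed bounded convex subset has slices of arbitrarily small diameter. It is enough to test separable subsets. Reflexive spaces and $\ell_1$ have the RNP, while $c_0$ and $L_1(0,1)$ do not. The space $X$ has the Schur property if its weakly convergent sequences converge in norm.

**Proposition 1** (C. Stegall [12]). *Let $X$ have the RNP. Let $\pi$ be a bounded map of a nonempty set $\Omega$ into $X$, and let $J$ be a real function on $\Omega$ which is bounded below. Then for each $y$ in a dense subset of $Y$ there is $x_y\in X$ such that $\pi(\xi_n)\to x_y$ for every minimizing sequence $\{\xi_n\}$ of $J-y\circ\pi$.*

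This is Stegall's principle applied to the lower semicontinuous hull of $x\mapsto\inf\{J(\xi)\,;\,\pi(\xi)=x\}$.

**Proposition 2** ([2], [11]). *In a Banach space containing no isomorphic copy of $\ell_1$, each point of the weak closure of a bounded set is the weak limit of a sequence in that set.*

The nonseparable case follows from the separable one by Kaplansky's theorem on countable tightness.

Let $\{\xi_t\,;\,t\in T\}$ be a net in a Banach space. A *net of averages* is a net $\bar\xi_{t,k}\in\operatorname{co}\{\xi_{t'}\,;\,t'\ge t\}$, where $k=1,2,\dots$ and co denotes the convex hull. We regard both nets as indexed by the pairs $(t,k)$, and write $t$ again for such a pair. Three facts will be used.

1. A linear functional which converges along $\xi_t$ has the same limit along $\bar\xi_t$.
2. If a linear image $u_t$ of $\xi_t$ tends weakly to $u$, Mazur's theorem allows us to choose the averages so that $\|\bar u_{t,k}-u\|\le1/k$.
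3. A bounded net has a weakly Cauchy subnet, and $x_t-\bar x_t\to0$ weakly if $x_t$ is weakly Cauchy.

The asymptotic moduli of V. D. Milman [9] are defined for $\tau>0$ by
$$\delta_X(\tau)=\inf\{\liminf_t\|x+v_t\|-1\},\qquad \rho_Z(\tau)=\sup\{\limsup_t\|u+e_t\|-1\}.$$
Here $x\in X$ and $u\in Z$ run over unit vectors, and $v_t,e_t$ over bounded weakly null nets with $\|v_t\|\ge\tau$ and $\|e_t\|\le\tau$. Both moduli are nonnegative and nondecreasing. By convexity, $\limsup\|u+e_t\|\le1+\rho_Z(\tau)$ holds also when $\|u\|\le1$.

**Proposition 3** (cf. [6], § 2). *Let $0<\tau\le1$. Both moduli of $\ell_p$, $1\le p<\infty$, equal $(1+\tau^p)^{1/p}-1$, and $\rho_{c_0}(\tau)=0$. For $1<p<\infty$ there are $c,c'>0$ such that*
$$\delta_{L_p}(\tau)\ge c\,\tau^{\max(p,2)},\qquad\rho_{L_p}(\tau)\le c'\tau^{\min(p,2)}.$$

We introduce the following condition on the pair $(X,Z)$:

(P) *For every $\varepsilon>0$ there is $\tau\in(0,\varepsilon)$ such that $\rho_Z(\tau)\le\varepsilon\,\delta_X(\varepsilon\tau)$.*

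Under (P), for any $c_1,c_2,c_3>0$ there is $\lambda\in(0,1)$ with
$$c_1\rho_Z(c_2\lambda)\le\delta_X(c_3\lambda).\tag{1}$$
Indeed, take $\varepsilon=\min(1/c_1,c_2,c_3/c_2)$ and $\lambda=\tau/c_2$.

Finally, if a set $S$ has convex weak closure and $\Lambda$ is convex, then $S+\Lambda$ has convex weak closure, because it is weakly dense in $\bar S+\Lambda$.

## § 3. The two closures of the set $E$

In this section and the next, problem (I) is assumed admissible. Put
$$G=\{(x,\ Ax-z,\ r+f(x)-g(z))\,;\,x\in C,\ z\in D,\ r\ge0\},$$
so that $E(y)=\{(u,r-y(x))\,;\,(x,u,r)\in G\}$. Let $\beta=\sup_{x\in C}\|x\|$ and $d=1+\operatorname{diam}A(C)$.

By (A. 3) there are $w_0\in W$ and $\gamma_0\in R$ with $g\le w_0+\gamma_0$. Hence there is $\gamma\in R$ such that
$$r\ge w_0(u)-\gamma\qquad\text{for all }(x,u,r)\in\operatorname{co}G.\tag{2}$$
Since
$$g^*(w)-f_A^*(w)=\inf\{r-w(u)\,;\,(u,r)\in E\},\tag{3}$$
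we have $M^*\ge-\gamma$. Thus (H) implies $M^*=m$, by Theorem 8 of [14].

We begin with three lemmas.

**Lemma 1.** *The set $G$ is closed when $X$ carries the norm topology and $Z$ the weak topology.*

Proof. Let $(x_t,u_t,r_t)\in G$ tend to $(x,u,r)$. Then $x\in C$, and $z_t=Ax_t-u_t$ tends weakly to $z=Ax-u$. By (A. 3), $D$ is weakly closed and $-g$ is weakly lower semicontinuous. Hence $z\in D$ and $r\ge f(x)-g(z)$.

**Lemma 2.** *Let $s\in R$. If*
$$\inf\{r+a\|u\|\,;\,(u,r)\in E\}\le s\tag{4}$$
*for every $a>\|w_0\|$, then $(0,s)\in\tilde E$.*

Proof. Choose $(u_a,r_a)\in E$ with $r_a+a\|u_a\|\le s+1/a$. Then $(u_a,s+1/a)\in E$, and (2) gives $(a-\|w_0\|)\|u_a\|\le s+\gamma+1/a$. Let $a\to\infty$.

**Lemma 3.** *If $(u,s)\in\bar E(y)$, there is a net $(x_t,u_t,r_t)$ in $G$ such that*
$$u_t\to u\ \text{weakly},\qquad\|u_t-u\|\le d,\qquad r_t-y(x_t)\to s.$$
*If $A(C)$ is relatively compact, then $\bar E(y)=\tilde E(y)$.*

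Proof. We may suppose $y=0$. There are $x_t\in C$, $z_t\in D$ and $h_t\ge-g(z_t)$ such that $Ax_t-z_t\to u$ weakly and $f(x_t)+h_t\to s$. The numbers $w_0(z_t)$ are eventually bounded. Thus $h_t$ is eventually bounded below, and $f(x_t)$ is eventually bounded. Passing to a subnet, we may assume that $f(x_t)$ and $h_t$ converge and that $a_t=Ax_t$ is weakly Cauchy.

Take averages of $(a_t,z_t,h_t)$ for which $\|\bar a_t-\bar z_t-u\|$ is at most $1$ and tends to $0$. By concavity, $\bar h_t\ge-g(\bar z_t)$. Put $u_t=a_t-\bar z_t$ and $r_t=f(x_t)+\bar h_t$. Then $(x_t,u_t,r_t)\in G$, $r_t\to s$, and
$$u_t-u=(a_t-\bar a_t)+(\bar a_t-\bar z_t-u).$$
This gives the first assertion. If $A(C)$ is relatively compact, we may take $a_t$ convergent in norm, and then $\|u_t-u\|\to0$.

Our principal result is

**Theorem 1.** *Assume that $X$ has the RNP and that $(X,Z)$ satisfies* (P). *Then $\bar E=\tilde E$ for every admissible problem satisfying* (H).

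Proof. A translation of $C$, with $f$ and $A$ carried along, leaves $E$ unchanged and translates each $E(y)$. So we may assume that $1\le\|x\|\le\beta$ on the closed convex hull of $C$.

Fix $a>\|w_0\|$ and $\eta>0$, and put
$$\psi(u)=\max(\|u\|,\eta),\qquad J(x,u,r)=r+a\psi(u).$$
By (2),
$$J(x,u,r)\ge(a-\|w_0\|)\psi(u)-\gamma\qquad\text{on }\operatorname{co}G.\tag{5}$$
The main part of the proof is to establish
$$\inf_GJ=\inf_{\operatorname{co}G}J.\tag{6}$$

*First we choose a perturbation $y$.* Let $b>0$ be so small that $V$ contains the closed ball of radius $2b$. By Proposition 1 there are $y_0\in Y$ with $\|y_0\|\le b$ and $x_1\in X$ such that the first coordinates of every minimizing sequence of
$$\Phi(x,u,r)=J(x,u,r)-b\|x\|-y_0(x)$$
on $\operatorname{co}G$ converge to $x_1$. In particular $1\le\|x_1\|\le\beta$. Put $\mu=\inf_{\operatorname{co}G}\Phi$ and
$$\omega(\sigma)=\sup\{\|x-x_1\|\,;\,(x,u,r)\in\operatorname{co}G,\ \Phi(x,u,r)<\mu+\sigma\}.$$
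Then $\omega(\sigma)\to0$ as $\sigma\downarrow0$.

Choose $j\in Y$ with $\|j\|=1$ and $j(x_1)=\|x_1\|$, and set
$$y=y_0+bj,\qquad\Delta(x)=\|x\|-j(x),\qquad J_y(x,u,r)=J(x,u,r)-y(x).$$
The function $\Delta$ is nonnegative, is Lipschitz with constant $2$, and vanishes at $x_1$. Hence
$$J_y=\Phi+b\Delta,\qquad\inf_{\operatorname{co}G}J_y=\mu.\tag{7}$$
By (5), there is $B>0$ such that $\psi(u)\le B$ at all points of $\operatorname{co}G$ where $J_y<\mu+1$.

*Next we find points of $G$ whose first coordinates are near $x_1$.* Let $0<\varepsilon<1$. By (1), choose $\lambda\in(0,1)$ with
$$aB\,\rho_Z(\lambda d/\eta)\le b\,\delta_X(\lambda\varepsilon/\beta),\tag{8}$$
and then choose $\sigma\in(0,\varepsilon)$ with
$$\omega(\sigma)+\omega(\sigma+2b\,\omega(\sigma))<\lambda\varepsilon.\tag{9}$$
By (7) there is $(u,s)\in\operatorname{co}E(y)$ such that
$$s+a\psi(u)<\mu+\sigma,\qquad\psi(u)\le B.\tag{10}$$
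Since $y\in V$, condition (H) gives $(u,s)\in\bar E(y)$. Let $\xi_t=(x_t,u_t,r_t)\in G$ be the net of Lemma 3. We claim that $\|x_t-x_1\|\le2\varepsilon$ eventually.

Suppose the contrary. After passing to a subnet, $x_t$ is weakly Cauchy and $\|x_t-x_1\|>2\varepsilon$ for all $t$. Take averages $\bar\xi_t=(\bar x_t,\bar u_t,\bar r_t)$ with $\|\bar u_t-u\|\to0$. Then
$$\Phi(\bar\xi_t)\le J_y(\bar\xi_t)\to s+a\psi(u),$$
so that eventually
$$\|\bar x_t-x_1\|\le\omega(\sigma)<\varepsilon.\tag{11}$$
Thus $v_t=x_t-\bar x_t$ is bounded and weakly null, and eventually $\|v_t\|>\varepsilon$.

Consider the points $\zeta_t=(1-\lambda)\bar\xi_t+\lambda\xi_t$ of $\operatorname{co}G$. Their second coordinates differ from $u+\lambda(u_t-u)$ by vectors tending to $0$ in norm. Dividing by $\psi(u)\ge\eta$ and using the definition of $\rho_Z$, we obtain
$$\limsup_t\psi(u+\lambda(u_t-u))\le\psi(u)\,\{1+\rho_Z(\lambda d/\eta)\}.$$
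Both $r_t-y(x_t)$ and $\bar r_t-y(\bar x_t)$ tend to $s$. Therefore, by (10),
$$\limsup_tJ_y(\zeta_t)<\mu+\sigma+aB\,\rho_Z(\lambda d/\eta).\tag{12}$$

The first coordinate of $\zeta_t$ is $\bar x_t+\lambda v_t$. From (11), from $j(v_t)\to0$ and from $1\le\|x_1\|\le\beta$, we get
$$\begin{aligned}\liminf_t\Delta(\bar x_t+\lambda v_t)&\ge\liminf_t\|x_1+\lambda v_t\|-\|x_1\|-2\omega(\sigma)\\&\ge\delta_X(\lambda\varepsilon/\beta)-2\omega(\sigma).\end{aligned}\tag{13}$$
Now (7), (8), (12) and (13) yield $\limsup\Phi(\zeta_t)<\mu+\sigma+2b\,\omega(\sigma)$. Hence eventually
$$\|\bar x_t+\lambda v_t-x_1\|\le\omega(\sigma+2b\,\omega(\sigma)).$$
Together with (11) and $\|v_t\|>\varepsilon$, this contradicts (9). The claim is proved.

Consequently, for each $\varepsilon\in(0,1)$ and each weak neighborhood $U$ of $0$ in $Z$, there are $(x,u',r)\in G$ and $u\in Z$ with
$$\|x-x_1\|\le2\varepsilon,\qquad u-u'\in U,\qquad r-y(x)+a\psi(u)<\mu+\varepsilon.\tag{14}$$

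*Finally we pass to the limit.* Define
$$\Gamma(v)=\inf\{a\psi(v-z)-g(z)\,;\,z\in D\}\qquad(v\in Z).$$
This function is finite because $a>\|w_0\|$. It is convex and Lipschitz, and hence weakly lower semicontinuous. Taking $z=Ax-u'$ in the infimum, we see from (14) that
$$f(x)-y(x)+\Gamma(Ax+u-u')<\mu+\varepsilon.$$
Let $\varepsilon$ and $U$ shrink. Then $x\to x_1$, so $x_1\in C$, and $Ax+u-u'\to Ax_1$ weakly. It follows that
$$\inf_GJ_y\le f(x_1)-y(x_1)+\Gamma(Ax_1)\le\mu=\inf_{\operatorname{co}G}J_y.$$
Since $|J-J_y|\le2b\beta$ on $\operatorname{co}G$ and $b$ is arbitrarily small, (6) follows.

Now let $(0,s)\in\bar E$. This point lies in the norm closure of $\operatorname{co}E$, so (6) gives $\inf_GJ\le s+a\eta$. Letting $\eta\to0$ we obtain (4), and Lemma 2 shows that $(0,s)\in\tilde E$. For a general point $(u_0,s)\in\bar E$, apply this to the transformation $x\mapsto Ax-u_0$. The theorem is proved.

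**Corollary 1.** *Let $X$ and $Z$ be as in Theorem 1, and let $T:X\to Z$ be a bounded linear operator. If a bounded set $S\subset X$ has convex weak closure, then $T(S)$ has convex norm closure.*

Proof. Take for $C$ the norm closure of $S$, and let $A=T$, $D=\{0\}$, $f=0$ and $g=0$. Each $E(y)$ is a continuous linear image of $C\times[0,\infty)$, so (H) holds. Moreover $E=T(C)\times[0,\infty)$.

As another illustration, let $\nu$ be a $Z$-valued measure on $(0,1)$ which is absolutely continuous with respect to Lebesgue measure. Let $C\subset L_2(0,1)$ consist of the characteristic functions, put $A1_S=\nu(S)$, and take $D,f,g$ as above. Lyapunov's theorem gives (H). For such measures Theorem 1 thus recovers the cases $Z=c_0$ and $Z=\ell_q$, $2<q<\infty$, of [7].

## § 4. Duality theorems

The passage from norm approximation to exact feasibility is a more familiar use of Stegall's principle. We isolate it as

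**Lemma 4.** *Assume that $X$ has the RNP, that* (H) *holds, and that $L$ meets the interior of $\bar E$. Then $m(y)$ is finite on $V$. For each $y$ in a dense subset of $V$ there is $x_y\in X$ such that $x_n\to x_y$ whenever*
$$(x_n,u_n,r_n)\in\operatorname{co}G,\qquad\|u_n\|\to0,\qquad r_n-y(x_n)\to m(y).\tag{15}$$

Proof. Each of the sets $E$ and $E(y)$ contains the translate of the other by $(0,\beta\|y\|)$. Hence there are $\sigma>0$ and $r_1\in R$ such that $(v,r_1)\in\bar E(y)$ for $\|v\|\le\sigma$ and $y\in V$. By (2), $-\gamma-\beta\|y\|\le m(y)\le r_1$.

Let $y\in V$ and $(u,s)\in\bar E(y)$ with $u\ne0$. The segment from $(u,s)$ to $(-\sigma u/\|u\|,r_1)$ lies in $\bar E(y)$ and meets $L$. Therefore
$$(\sigma+\|u\|)\,m(y)\le\sigma s+\|u\|r_1.$$
So there is a constant $a>0$, independent of $y\in V$, such that
$$m(y)\le r+a\|u\|-y(x)\qquad\text{on }\operatorname{co}G.$$
A sequence satisfying (15) is minimizing for the right-hand side. It remains to apply Proposition 1 to the function $r+a\|u\|$ on $\operatorname{co}G$.

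**Theorem 2.** *Assume that $X$ has the RNP, that problem* (I) *is admissible and satisfies* (H), *and that $L$ meets the interior of $\bar E$. Under any one of the following conditions the problem is normal, $M=M^*$ is finite, and the supremum in* (II) *is attained:*

(a) *$\bar E(y)=\tilde E(y)$ for all $y\in V$;*

(b) *$(X,Z)$ satisfies* (P);

(c) *$X$ has the Schur property and $Z$ contains no isomorphic copy of $\ell_1$.*

Proof. Since $V$ is open, the problem with objective $f-y$ satisfies (H) for each $y\in V$. Hence (b) implies (a) by Theorem 1.

Let $y$ and $x_y$ be as in Lemma 4. We shall find a sequence $(x_n,u_n,r_n)$ in $G$ such that
$$x_n\to x_y,\qquad u_n\to0\ \text{weakly},\qquad r_n-y(x_n)\to m(y).\tag{16}$$
Under (a), some sequence in $G$ satisfies (15), and hence (16).

Under (c), Lemma 3 and Proposition 2 provide a sequence in $G$ having the last two properties in (16). By Mazur's theorem, every subsequence has convex combinations of its tails which satisfy (15). Thus $x_y$ lies in the closed convex hull of every subsequence of $\{x_n\}$. This means that $x_n\to x_y$ weakly, and the Schur property gives (16).

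By (16) and Lemma 1, $(x_y,\,0,\,m(y)+y(x_y))\in G$, so $M(y)\le m(y)$. Consequently
$$M\le M(y)+\beta\|y\|\le m+2\beta\|y\|.$$
As $y$ can be taken arbitrarily small and $m\le M$, we have $M=m=M^*$.

The convex set $\bar E$ has interior points, so it has a supporting hyperplane at its boundary point $(0,m)$. This hyperplane does not contain $L$, since $L$ meets the interior. Hence there is $w\in W$ with $r-w(u)\ge m$ on $E$. By (3), $w$ attains the supremum in (II).

## § 5. Pairs of spaces admitting a duality gap

All our examples have the following form.

**Lemma 5.** *Let $C\subset X$ be nonempty, closed and bounded, let $A:C\to Z$ be continuous with bounded range, and let $N$ be a closed subspace of $Z$. Take $f=0$, $D=Z$ and $g(z)=-\operatorname{dist}(z,N)$, and put*
$$S(y)=\{(Ax+n,\ r-y(x))\,;\,x\in C,\ n\in N,\ r\ge0\}.$$
*Then the problem is admissible, $L$ meets the interior of $E$, and $\bar E(y)$ is convex whenever the weak closure $\bar S(y)$ is convex. If moreover $(0,0)\in\bar S(0)$ and $\inf_C\operatorname{dist}(Ax,N)>0$, then $m\le0<M$ and $\bar E\ne\tilde E$.*

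Proof. We have $E(y)=S(y)+\Lambda$, where $\Lambda$ is the convex cone $\{(e,r)\,;\,r\ge\operatorname{dist}(e,N)\}$. The interior of every translate of $\Lambda$ meets $L$. This proves the first assertions. For the last, observe that $S(0)\subset E$, that $M=\inf_C\operatorname{dist}(Ax,N)$, and that $r+\|u\|\ge M$ on $E$.

**Theorem 3.** *Both* (N. 1) *and* (N. 2) *fail in each of the following cases:*

(i) *$X$ contains an isomorphic copy of $\ell_p$ and $Z$ one of $\ell_q$, where $1<q\le p<\infty$;*

(ii) *some bounded linear operator maps a closed subspace of $Z$ onto an infinite-dimensional closed subspace of $X$; this is so in particular if $Z$ contains an isomorphic copy of $\ell_1$;*

(iii) *$X$ does not have the RNP.*

Proof. In each case we verify all the hypotheses of Lemma 5, with $\bar S(y)$ convex for every $y\in Y$.

(i) Identify the two copies with $\ell_p$ and $\ell_q$. Put
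$$C=\{x\in\ell_p\,;\,\|x\|_p=1\},\qquad Ax=(|x_n|^{p/q})_n,\qquad N=\{0\}.$$
The map $A$ is the absolute value of the Mazur map. It is continuous and $\|Ax\|_q=1$, so the norm of $Ax$ in $Z$ is bounded and bounded away from $0$.

Let $(y_n)$ represent the restriction of $y$ to $\ell_p$, and put
$$k(u)=\sum_n|y_n|\,u_n^{q/p}\qquad(u\in\ell_q,\ u\ge0).$$
This function is finite and increasing, and it is concave because $q\le p$. Since $Ax$ does not depend on the signs of the $x_n$,
$$S(y)=\{(u,r)\,;\,u\ge0,\ \|u\|_q=1,\ r\ge-k(u)\}.$$
Let $S'(y)$ be the convex set obtained by writing $\|u\|_q\le1$ in place of $\|u\|_q=1$. Given $(u,r)\in S'(y)$, choose $\tau_n\in[0,1]$ with $\|u+\tau_ne_n\|_q=1$, where $e_n$ is the $n$-th unit vector. Then $(u+\tau_ne_n,r)\in S(y)$. As $q>1$, these points tend weakly to $(u,r)$. Thus $S(y)$ is weakly dense in $S'(y)$, and $(0,0)\in S'(0)$.

(ii) Let $Q:Z_0\to X_0$ be the given surjection. Let $N$ be its kernel and $C$ the unit sphere of $X_0$. By the Bartle–Graves theorem there is a bounded continuous map $A:C\to Z_0$ with $QAx=x$. Then $\operatorname{dist}(Ax,N)\ge1/\|Q\|$, and
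$$S(y)=\{(u,r)\in Z_0\times R\,;\,\|Qu\|=1,\ r\ge-y(Qu)\}.$$
Let $S'(y)$ be the convex set defined in the same way with $\|Qu\|\le1$. Take $(u,r)\in S'(y)$ and $w_1,\dots,w_k\in W$. Since $Q$ has infinite rank, there is $e\in Z_0$ with $Qe\ne0$ at which $w_1,\dots,w_k$ and $y\circ Q$ all vanish. For a suitable $\tau$ we have $(u+\tau e,r)\in S(y)$. So $S(y)$ is again weakly dense in $S'(y)$, and $(0,0)\in S'(0)$.

The statement about $\ell_1$ holds because every separable Banach space is a quotient of $\ell_1$.

(iii) There are $\varepsilon>0$ and a nonempty separable closed bounded convex set $C\subset X$ all of whose slices have diameter greater than $4\varepsilon$. We use an observation of R. E. Huff and P. D. Morris [5]: no slice of $C$ is covered by finitely many closed balls of radius $\varepsilon$.

To see this, suppose that some slice is so covered, and let $C'$ be the weak\* closure of $C$ in the bidual. The corresponding slice of $C'$ is covered by the corresponding balls of the bidual, and it contains an extreme point $x''$ of $C'$. Removing from it the balls which miss $x''$, we get a relative weak\* neighborhood of $x''$ of diameter at most $4\varepsilon$. By Choquet's lemma this neighborhood contains a weak\* slice of $C'$. Its trace on $C$ is a slice of diameter at most $4\varepsilon$, which is impossible.

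Let $\{x_i\}$ be dense in $C$, and put
$$\varphi(x)=\sum_{i\ge1}2^{-i}\max(0,\ \varepsilon-\|x-x_i\|).$$
Then $\varphi$ is continuous and positive on $C$. By the observation, its infimum on every slice is $0$. Since slices are connected, $1/\varphi$ takes all sufficiently large values on each of them.

Let $Z_0$ be a separable infinite-dimensional closed subspace of $Z$, with closed unit ball $B_0$. Choose a continuous map $\theta$ of $(0,\infty)$ into the unit sphere of $Z_0$ such that $\theta([s,\infty))$ is dense in the sphere for every $s>0$. Put
$$Ax=\theta(1/\varphi(x)),\qquad N=\{0\}.$$
Then $\|Ax\|=1$. The image of every slice is dense in the sphere, and hence weakly dense in $B_0$. Therefore $\bar S(y)=B_0\times[-\sup_Cy,\ \infty)$, which finishes the proof.

Lemma 5 also shows why (H) cannot be replaced by the convexity of $\bar E$ alone, whatever $X$ and $Z$ may be. Let $C$ be an infinite bounded sequence whose points are at mutual distances at least $1$. Let $A$ map $C$ onto a dense subset of the unit sphere of the above space $Z_0$, and let $N=\{0\}$. Then $\bar E$ is convex and $L$ meets the interior of $E$, but $m\le0$ and $M=1$.

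We can now compare the two properties of § 1.

**Theorem 4.** *For every pair of infinite-dimensional Banach spaces,* (N. 1) *and* (N. 2) *are equivalent.*

Proof. If (N. 1) holds, then $X$ has the RNP by Theorem 3, and (N. 2) follows from case (a) of Theorem 2.

Assume (N. 2). Take an admissible problem satisfying (H), a point $(0,s)\in\bar E$, and $a>\|w_0\|$. Form a new problem by replacing $D$ by $Z$ and $g$ by
$$g_a(v)=\sup\{g(z)-a\|v-z\|\,;\,z\in D\}.$$
The function $g_a$ is finite, concave and Lipschitz, so the new problem is admissible. With $\Lambda=\{(e,r)\,;\,r\ge a\|e\|\}$, its set $E_a(y)$ lies between $E(y)+\Lambda$ and the norm closure of $E(y)+\Lambda$. Hence the new problem satisfies (H), its subvalue is at most $s$, and $L$ meets the interior of $E_a(0)$.

By (N. 2) the value of the new problem is at most $s$. This is precisely (4), so $(0,s)\in\tilde E$ by Lemma 2. Other points of $\bar E$ are treated by translating $A$.

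Theorems 2, 3 and 4 give two cases in which one of the spaces is arbitrary.

**Corollary 2.** *The pair $(X,c_0)$ has properties* (N. 1) *and* (N. 2) *if and only if $X$ has the RNP. If $X$ has the RNP and the Schur property, as $\ell_1$ does, then $(X,Z)$ has these properties if and only if $Z$ contains no isomorphic copy of $\ell_1$.*

## § 6. The case where $X$ and $Z$ are classical spaces

Let each of $X$ and $Z$ be one of the spaces $c_0$, $\ell_s$, $L_s=L_s(0,1)$, where $1\le s<\infty$. We attach indices to them by the following table.

| space | $\ell_s$ | $L_s$, $s>1$ | $L_1$ | $c_0$ |
|---|---|---|---|---|
| $p(X)$ | $s$ | $\max(s,2)$ | $\infty$ | $\infty$ |
| $q(Z)$ | $s$ | $\min(s,2)$ | $1$ | $\infty$ |

**Theorem 5.** *For these spaces the following statements are equivalent:*

(a) *$(X,Z)$ has properties* (N. 1) *and* (N. 2);

(b) *$p(X)<q(Z)$;*

(c) *$X$ has the RNP and every bounded linear operator from $Z$ into $X$ is compact.*

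Proof. Assume (b). Then $X$ has the RNP, and Proposition 3 gives, for every $c>0$,
$$\rho_Z(\tau)/\delta_X(c\tau)\to0\qquad(\tau\to0).\tag{17}$$
Thus (P) holds, and (a) follows from Theorems 1 and 2.

The implication from (b) to (c) is known, and we recall the argument of [6]. If $T:Z\to X$ has norm $1$ and is not compact, there are $c>0$ and a weakly null net $e_t$ with $\|e_t\|\le1$ and $\|Te_t\|\ge c$. For every unit vector $u$,
$$\|Tu\|\,\{1+\delta_X(c\tau)\}\le\liminf_t\|T(u+\tau e_t)\|\le1+\rho_Z(\tau).$$
Taking the supremum over $u$ gives $\delta_X(c\tau)\le\rho_Z(\tau)$, contrary to (17).

Now assume that (b) fails, and write $p=p(X)\ge q=q(Z)$. If $p=\infty$, then $X$ lacks the RNP, so (c) fails, and (a) fails by Theorem 3.

If $p<\infty$, then $X$ contains a copy of $\ell_p$ and $Z$ contains a complemented copy of $\ell_q$. In the spaces $L_s$ these copies are spanned by disjointly supported functions or by the Rademacher functions. The inclusion of $\ell_q$ in $\ell_p$ gives a noncompact operator from $Z$ into $X$, so (c) fails. Statement (a) fails by case (i) of Theorem 3 if $q>1$, and by case (ii) if $q=1$.

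Statement (c) does not imply (a) for general spaces. Every bounded linear operator from $C[0,1]$ into $\ell_1$ is compact, but Corollary 2 excludes the pair $(\ell_1,C[0,1])$.

We close by showing that, between sequence spaces with $p>q$, the gap is caused by the nonlinearity of $A$.

**Theorem 6.** *Let $X=\ell_p$ and $Z=\ell_q$ with $1\le p,q<\infty$. Restrict* (N. 1) *and* (N. 2) *to problems in which $A$ is the restriction of a bounded linear operator. Then each of them holds if and only if $p\ne q$.*

Proof. The case $p<q$ is contained in Theorem 5. If $p>q$, then $A(C)$ is relatively compact by Pitt's theorem. Lemma 3 gives $\bar E(y)=\tilde E(y)$ for all $y$, and case (a) of Theorem 2 applies. If $p=q$, take $Q$ and $A$ to be the identity in the proof of case (ii) of Theorem 3.

## REFERENCES

[1] J.-P. AUBIN and I. EKELAND: Estimates of the duality gap in nonconvex optimization, Math. Oper. Res., 1 (1976), 225–245.

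[2] J. BOURGAIN, D. H. FREMLIN and M. TALAGRAND: Pointwise compact sets of Baire-measurable functions, Amer. J. Math., 100 (1978), 845–886.

[3] M. FABIAN, P. HABALA, P. HÁJEK, V. MONTESINOS and V. ZIZLER: Banach space theory, New York, 2011.

[4] M. FABIAN and V. ZIZLER: A "nonlinear" proof of Pitt's compactness theorem, Proc. Amer. Math. Soc., 131 (2003), 3693–3694.

[5] R. E. HUFF and P. D. MORRIS: Geometric characterizations of the Radon–Nikodym property in Banach spaces, Studia Math., 56 (1976), 157–164.

[6] W. B. JOHNSON, J. LINDENSTRAUSS, D. PREISS and G. SCHECHTMAN: Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces, Proc. London Math. Soc., 84 (2002), 711–746.

[7] V. M. KADETS and G. SHEKHTMAN: The Lyapunov theorem for $\ell_p$-valued measures, St. Petersburg Math. J., 4 (1993), 961–966.

[8] D. KALOGERIAS and S. POUGKAKIOTIS: Strong duality in risk-constrained nonconvex functional programming, arXiv:2206.11948.

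[9] V. D. MILMAN: Geometric theory of Banach spaces II. Geometry of the unit sphere, Russian Math. Surveys, 26 (1971), no. 6, 79–163.

[10] V. MYKHAYLYUK, M. POPOV, B. RANDRIANANTOANINA and G. SCHECHTMAN: Narrow and $\ell_2$-strictly singular operators from $L_p$, arXiv:1211.4854.

[11] H. P. ROSENTHAL: Some recent discoveries in the isomorphic theory of Banach spaces, Bull. Amer. Math. Soc., 84 (1978), 803–831.

[12] C. STEGALL: Optimization of functions on certain subsets of Banach spaces, Math. Ann., 236 (1978), 171–176.

[13] R. VAN SLYKE and R. WETS: A duality theory for abstract mathematical programs with applications to optimal control theory, J. Math. Anal. Appl., 22 (1968), 679–706.

[14] M. YAMASAKI: Some generalizations of duality theorems in mathematical programming problems, Math. J. Okayama Univ., 14 (1969/70).
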